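\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ICG}{\mathrm{IC_G}}
\newcommand{\ICR}{\mathrm{IC_R}}
\newcommand{\AG}{\mathrm{A_G}}
\newcommand{\AR}{\mathrm{A_R}}
\newcommand{\mIC}{m_{\mathrm{IC}}}
\newcommand{\mA}{m_{\mathrm{A}}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Adaptivity Without a Planted Hard Function:\\
An Exponential Separation on Three Logistic Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios, Neuman and Petersen showed that adaptive queries can help a ReLU-realizable learner even when they are useless to an unrestricted one. Their example is built around a non-explicit function chosen to defeat the given weight budget. We show that the phenomenon occurs, at exponential scale, for sums of three logistic neurons with a common slope of order $K$ and unknown centres. Any three samples determine such a task. Yet for every fixed query budget $N\ge3$ and every fixed error tolerance in $(0,1/2)$, the smallest ReLU in-context learner has $\Theta(K)$ weights, while the smallest ReLU agent has $\Theta(\log K)$. No number of fixed samples brings the in-context size below order $K^{1/3}$, whereas $O(\log K)$ adaptive queries allow constant size. The lower bounds permit arbitrary depth and arbitrary real weights. With a larger constant number of queries, the exponential gain persists even if the query maps are affine and all queries stay in an arbitrarily short interval, because the agent can use the unknown task to multiply.
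\end{abstract}

\section{Introduction}

A prompt can determine a task completely and still be hard to decode. An agent, which chooses each query after seeing the earlier responses, may be able to collect the same information in a more convenient form. Kratsios, Neuman and Petersen~\cite{KNP} made this distinction precise by comparing in-context and agentic learners that are either general ($\ICG$, $\AG$) or implemented by ReLU networks with at most $m$ weights ($\ICR$, $\AR$). One of their findings is the \emph{realizability-only advantage}
\begin{equation}\label{eq:pattern}
\ICG=\AG\quad\text{and}\quad\ICR<\AR,
\end{equation}
where the right side of ``$<$'' is the more accurate regime.

Their witness, the pointed-value family \cite[Theorem 4.2]{KNP}, is constructed after $m$ is fixed. A VC-dimension argument supplies a function that no network of size $m$ approximates. Its value is stored in a narrow bump of the task, and another bump stores the address of the first. Both the difficulty and the shortcut are therefore put in by hand. This leaves a question: \emph{does \eqref{eq:pattern} occur for ordinary tasks, and how many weights can adaptivity save there?}

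We answer it for sums of $k$ logistic neurons,
\[
f_a(x)=\sum_{i=1}^k\sigma(x-a_i),\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad x\in[0,3K],\quad a\in[K,2K]^k.
\]
After rescaling, these are one-hidden-layer networks on $[0,1]$ with slope $3K$. For $k=3$, general learners are exact with three fixed samples. Realizable learners need the following numbers of weights to reach any fixed uniform error $\eps\in(0,1/2)$.

\begin{center}
\begin{tabular}{lcc}
\hline
\textbf{Query budget} & \textbf{ReLU in-context} & \textbf{ReLU agentic}\\
\hline
any fixed $N\ge3$ & $\Theta(K)$ & $\Theta(\log K)$\\
any $N\ge C\log K$ & $\Omega(K^{1/3})$ & $O(1)$\\
\hline
\end{tabular}
\end{center}

Theorems~\ref{thm:ic}, \ref{thm:agent} and \ref{thm:tiny} describe the mechanisms behind this gap:
\begin{itemize}
\item \emph{the outer neurons mask the middle one}: fixed samples reveal the middle centre only through a cancellation of order $K$ digits, and no small ReLU network can circumvent this; see Section~\ref{ss:ic};
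\item \emph{one adaptive query removes the mask}: the agent locates the outer neurons and samples halfway between them, and the resulting size is optimal up to a constant factor; see Section~\ref{ss:agent};
\item \emph{the task can do the arithmetic}: an agent that barely moves its queries obtains the same gain, since second differences of the task compute products; see Section~\ref{ss:tiny}.
\end{itemize}
Three neurons are necessary for the exponential gap. For $k\le2$ and fixed $N\ge k$, both kinds of learner need $\Theta(\log K)$ weights.

Thus \emph{the realizability-only advantage requires no planted hard function, stored address or compactly supported bump}.

\section{Related work}

\paragraph{In-context and agentic learning.}
The model and the pattern \eqref{eq:pattern} are due to \cite{KNP}, which is the closest earlier work. Since its hard function may be chosen for any $m$, that construction already gives arbitrarily large gaps in size. Our contribution is to determine both sizes for a standard family, and to prove a lower bound that holds for every number of samples. We know of no earlier exponential separation of this kind on a family that was not designed around a hard function. Small two-layer networks are common test tasks for in-context learning \cite{Garg}. Wu, Wang and Yao~\cite{WWY} recently constructed transformers that execute interactive learning algorithms, which is an expressivity result complementary to the lower bounds here.

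\paragraph{Adaptive sampling and identification.}
Exponential savings in the number of \emph{queries} are familiar from bisection in active learning \cite{Dasgupta}. They also occur for continuous nonlinear measurements \cite{KNU}; see \cite{KU} for a survey. In our main comparison both learners have the same number of queries, and fixed queries already determine the task. Xia and Xu~\cite{XX} study the identification of shallow networks from finitely many samples. The identification statement we need is a classical total positivity argument \cite{Karlin}. Related Prony-type problems are known to be exponentially sensitive to noise \cite{Moitra}. Such sensitivity does not by itself bound the size of a network that has exact inputs and unbounded weights.

\paragraph{Approximation-theoretic tools.}
Counting linear pieces is a standard source of ReLU lower bounds \cite{Telgarsky,Yarotsky,LS}. For example, approximating a strongly convex function to accuracy $\delta$ takes $\Omega(\log(1/\delta))$ neurons \cite{LS}. Siegel~\cite{Siegel} shows that exponentially close inputs make the interpolation of arbitrary labels expensive. In our problem the required accuracy is constant, the tasks are explicit, and the learner chooses its own sample points. We handle this by combining piece counting with an inequality of Remez type \cite{Remez}. Our constructions use bit extraction \cite{BMM}, the median device of \cite{LSYZ}, and the multiplication network of \cite{Yarotsky}. Obtaining products from finite differences of a smooth activation is also classical \cite{Pinkus,LTR}. Here we apply that idea to the unknown task.

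\section{Setup}

We use the model of \cite[Section 3]{KNP} on the domain $\mathcal X=[0,3K]$. The \emph{size} of a feed-forward ReLU network is its number of non-zero weights and biases. Its depth and the magnitudes of its weights are unrestricted.

\begin{definition}[Learners]
An \emph{agentic learner} $\Psi$ with query budget $N$ starts at a fixed point $x_1\in\mathcal X$. On a task $f$, it receives the responses $y_j=f(x_j)$ and chooses
\[
x_{j+1}=q_{j+1}(x_1,y_1,\dots,x_j,y_j)\in\mathcal X,\qquad j<N.
\]
It then predicts $\Psi(f)(x)=\widehat F(x_1,y_1,\dots,x_N,y_N,x)$. The list of queries and responses is the \emph{context}. The learner is \emph{in-context} if all $x_j$ are fixed in advance. It is \emph{realizable with weight budget $m$} if $\widehat F$ and each $q_j$ are ReLU networks of size at most $m$. A \emph{general} learner may use arbitrary maps.
\end{definition}

For given budgets, $\mathsf R_1\le\mathsf R_2$ means that every learner in regime $\mathsf R_1$ is matched in worst-case uniform error by one in regime $\mathsf R_2$. We write $=$ if this holds in both directions, and $<$ if it holds only in the stated direction.

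\begin{definition}[Logistic family and weight complexity]
Let $\mathcal T_{k,K}=\{f_a:a\in[K,2K]^k\}$, and fix $\eps\in(0,1/2)$. We write $\mIC(N)$ for the least weight budget at which some realizable in-context learner with $N$ queries satisfies
\[
\sup_{f\in\mathcal T_{k,K}}\|\Psi(f)-f\|_{L^\infty(\mathcal X)}\le\eps .
\]
We define $\mA(N)$ in the same way for agents.
\end{definition}

Both quantities are non-increasing in $N$, and $\mA(N)\le\mIC(N)$. Unless stated otherwise, constants depend only on $k$ and $\eps$, and $K$ is assumed to exceed such a constant.

Two remarks delimit the results.

\begin{remark}
As in \cite{KNP}, responses are exact. Our constructions with a constant number of queries rely on this, and they use very large weights. The agent in Theorem~\ref{thm:agent}(iii) only needs weights of magnitude $O(K)$.
\end{remark}

\begin{remark}
The in-context lower bound uses piecewise linearity. If exact multiplication gates are added to the networks, the learner in Theorem~\ref{thm:ic}(ii) has size $O(\log K)$. In particular, we claim no analogous lower bound for softmax transformers.
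\end{remark}

\section{Main Results}

\subsection{No advantage without realizability}

We first check that adaptivity is useless to general learners once $N\ge k$.

\begin{proposition}[Identification]\label{prop:id}
The values at any $k$ distinct points determine a task in $\mathcal T_{k,K}$. Hence $\ICG=\AG$, with error zero, for every $N\ge k$.
\end{proposition}

\begin{proof}
Suppose $f_a\ne f_b$, and let $F(t)=\#\{i:e^{a_i}\le t\}-\#\{i:e^{b_i}\le t\}$. With $z=e^x$ we have $\sigma(x-a_i)=z/(z+e^{a_i})$, and so
\[
f_a(x)-f_b(x)=z\int_0^\infty\frac{F(t)}{(z+t)^2}\,dt.
\]
Split $(0,\infty)$ into consecutive intervals $B_1,\dots,B_r$ on which $F$ is alternately non-negative and non-positive, and on none of which it vanishes almost everywhere. Since $F$ is integer-valued and compactly supported, its total variation is at least $2r$. It is also at most $2k$, so $r\le k$.

Let $z_1<\dots<z_r$ correspond to $r$ of the sample points. For $0<t_1<\dots<t_r$, Borchardt's identity \cite{Borchardt} and the positivity of the Cauchy determinant give
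\[
\det\big[(z_j+t_l)^{-2}\big]=\det\big[(z_j+t_l)^{-1}\big]\operatorname{per}\big[(z_j+t_l)^{-1}\big]>0.
\]
By multilinearity, the matrix with entries $\int_{B_l}|F(t)|(z_j+t)^{-2}dt$ is invertible. It therefore does not annihilate the vector of signs of $F$, which means that $f_a-f_b$ is non-zero at some sample point.
\end{proof}

\subsection{Fixed queries require large networks}\label{ss:ic}

The next theorem gives the cost of decoding fixed samples. Its lower bound holds even for a random task and a random test point.

\begin{theorem}\label{thm:ic}
The family $\mathcal T_{k,K}$ has the following properties.
\begin{enumerate}
\item[\rm(i)] Let $k\ge3$ and $N,m\ge1$, put $n=\min\{N,m\}$, and assume $K\ge400\,mn^2$. Let $a\in[K,2K]^k$ and $x\in\mathcal X$ be independent and uniform. Every realizable in-context learner $\Psi$ with budgets $(N,m)$ satisfies
\[
\mathbb P\Big(|\Psi(f_a)(x)-f_a(x)|\ge\tfrac12-2e^{-\sqrt K/2}\Big)\ge\tfrac14(24n)^{-4}.
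\]
\item[\rm(ii)] For every $k$, we have $\mIC(k)\le CK$.
\item[\rm(iii)] For $k\le2$, we have $\mIC(k)\le C\log K$.
\end{enumerate}
Consequently, for all $N\ge k\ge3$,
\[
c\max\{K/N^2,\;K^{1/3}\}\le\mIC(N)\le CK.
\]
\end{theorem}

For fixed $N$, part (i) also bounds the mean squared error below by a constant independent of $K$. By conditioning, it applies to random sample points drawn independently of $(a,x)$ as well. The two bounds on $\mIC(N)$ match for fixed $N$. We do not determine its order when $N$ grows with $K$.

To see the difficulty, suppose that three well-separated centres $a_1<a_2<a_3$ lie in one gap between sample points, and put $u_i=e^{-a_i}$. Samples on the left are linear combinations of the power sums $p_r=\sum_iu_i^r$, each of which is dominated by $u_1$. Samples on the right are similarly dominated by the third neuron. The middle centre appears in $p_1^2-p_2\approx2u_1u_2$, but only after the leading digits cancel. The proof shows that no other decoding avoids this cost: an affine test on the responses is exponentially unlikely to notice a move of the middle centre, and a network of size $m$ has fewer than $2^{m+1}$ such tests available.

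Appendix~\ref{app:ic} contains the proof.

\subsection{Exponential realizability-only advantage}\label{ss:agent}

For agents the weight complexity is logarithmic.

\begin{theorem}\label{thm:agent}
The family $\mathcal T_{k,K}$ has the following properties.
\begin{enumerate}
\item[\rm(i)] For $k=3$, we have $\mA(3)\le C\log K$. Only the third query is adaptive.
\item[\rm(ii)] For every $k$ and $N$ there is a constant $C_{k,N}$ such that
\[
\mA(N)\ge\frac{\log_2K}{2(N+1)}-C_{k,N}.
\]
\item[\rm(iii)] For every $k$ and every $N\ge C\log K$, we have $\mA(N)\le C$.
\end{enumerate}
Consequently, on $\mathcal T_{3,K}$,
\[
\ICG=\AG\quad\text{and}\quad\ICR<\AR
\]
for every $N\ge3$ and every weight budget with $C\log K\le m\le c\max\{K/N^2,K^{1/3}\}$.
\end{theorem}

The samples at the two endpoints locate the outer neurons after a logarithm is taken. This is cheap, because only constant additive accuracy is needed. Halfway between the outer neurons, their tails no longer dominate the middle one, and further logarithms locate it.

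The lower bound has to account for an extra resource of the agent: by querying the task, it evaluates a smooth nonlinear function at arguments of its choice. We show that a bounded number of such evaluations cannot replace the logarithm. Part (iii) is a continuous form of bisection.

Appendix~\ref{app:agent} contains the proof.

\subsection{Arbitrarily small adaptivity suffices}\label{ss:tiny}

The preceding agents move towards the centres. The exponential gain does not depend on doing so.

\begin{theorem}\label{thm:tiny}
Let $k\ge1$ and $\rho>0$. There is a realizable agent with $3k^2+k+3$ queries and worst-case error at most $\eps$ on $\mathcal T_{k,K}$ such that:
\begin{enumerate}
\item[\rm(i)] on every task, all queries lie in $[0,\rho]$;
\item[\rm(ii)] on the contexts that occur, each query map is a fixed affine function of the earlier responses;
\item[\rm(iii)] its size is at most $C\log K$, with $C$ independent of $\rho$.
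\end{enumerate}
Consequently, for all fixed $k\ge3$ and $N\ge3k^2+k+3$, we have $\mIC(N)=\Theta(K)$ and $\mA(N)=\Theta(\log K)$.
\end{theorem}

For small $h$,
\[
\frac{f(hu+hv)-f(hu)-f(hv)+f(0)}{h^2}\approx f''(0)\,uv.
\]
Three queries thus multiply two previously computed numbers to any desired precision. The unknown factor $f''(0)$ is removed at the end, after taking logarithms. The agent runs the decoder of Theorem~\ref{thm:ic}(ii) and delegates its only expensive step to the task.

Appendix~\ref{app:tiny} contains the proof.

\appendix

\section{ReLU building blocks}

We use the usual calculus of ReLU networks \cite{PZ}. Maxima, minima and medians of boundedly many numbers have constant size. Composing or running in parallel boundedly many networks, each with boundedly many inputs and outputs, increases their total size by at most a constant factor. Every query map below is clipped to $\mathcal X$. This costs $O(1)$ weights and has no effect on the contexts that occur.

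\begin{lemma}[Activation patterns]\label{lem:patterns}
Let $\Phi$ be a scalar ReLU network of size at most $m$. There are sets $\mathcal L$ and $\mathcal A$ of affine functions, with $|\mathcal L|<2^m$ and $|\mathcal A|\le2^m$, such that the truth values of $\lambda(y)>0$, $\lambda\in\mathcal L$, determine an $A\in\mathcal A$ with $\Phi(y)=A(y)$.
\end{lemma}

\begin{proof}
At most $m$ hidden neurons have a non-zero incoming weight, and the others are constant. Order the former layer by layer. Once we specify which of the first $j-1$ are active, the pre-activation of the $j$th is affine in $y$. This gives at most $1+2+\dots+2^{m-1}$ functions. Each complete activation pattern gives one affine formula for the output.
\end{proof}

\begin{lemma}[{\cite[Proposition 3]{Yarotsky}}]\label{lem:mult}
On any fixed square in $\R^2$, multiplication is approximated uniformly within $\delta\in(0,1/2)$ by a ReLU network of size $O(\log(1/\delta))$.
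\end{lemma}

\begin{lemma}[Logarithm]\label{lem:log}
For $R\ge2$ and $\gamma\in(0,1)$, some ReLU network of size $O(\log(R/\gamma))$ approximates $\log y$ within $\gamma$ on $[e^{-R},e^R]$.
\end{lemma}

\begin{proof}
Let $b=e^\gamma$, and let $J$ be minimal with $2^J>2R/\gamma+1$. Define the continuous map
\[
T_j(y,\nu)=\begin{cases}(y,\nu)&\text{if }y\le b^{2^j-1/4},\\ (b^{-2^j}y,\ \nu+2^j)&\text{if }y\ge b^{2^j},\end{cases}
\]
interpolating affinely in $y$ between the two cases. It is a ReLU network of bounded width and depth, so $T_0\circ\dots\circ T_{J-1}$ has size $O(J)$.

Apply this composition to $(b^s,0)$, where $s\in[0,2^J)$ has fractional part at most $3/4$. Only integers are subtracted from the exponent, so the interpolation zones are never entered. The second output is therefore $\lfloor s\rfloor$.

Given $y\in[e^{-R},e^R]$, put $s=(\log y+R)/\gamma$. For $\theta\in\{0,\frac13,\frac23\}$, run the network on $b^{s+\theta}=e^Rb^\theta y$ and subtract $\theta$ from its second output. At least two of the numbers $s+\theta$ have fractional part at most $3/4$, and these runs return a value in $(s-1,s]$. The median $\mu$ of the three results thus lies in $(s-1,s]$. Return $\gamma\mu-R$.
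\end{proof}

Below, \emph{taking a logarithm} means applying Lemma~\ref{lem:log} with $R=7kK$ and a sufficiently small constant $\gamma$. It costs $O(\log K)$ weights.

We next introduce convenient coordinates on the family. Let $E_j$ be the $j$th elementary symmetric polynomial in $e^{-a_1},\dots,e^{-a_k}$, with $E_0=1$, and set
\[
t_j=\log(E_{j-1}/E_j),\qquad j=1,\dots,k.
\]
Since $f_a$ is the logarithmic derivative of $\prod_i(1+e^{x-a_i})$,
\begin{equation}\label{eq:softmax}
f_a(x)=\frac{\sum_{j=0}^kjw_j}{\sum_{j=0}^kw_j},\qquad w_j=E_je^{jx}=\exp\Big(\sum_{i=1}^j(x-t_i)\Big).
\end{equation}

\begin{lemma}[Read-out]\label{lem:readout}
There are $\eta>0$ and a ReLU network $\Phi$, both depending only on $k$ and $\eps$, such that $|\Phi(\hat t,x)-f_a(x)|\le\eps$ for all $a$ and $x$ whenever $\max_j|\hat t_j-t_j|\le\eta$.
\end{lemma}

\begin{proof}
The function $H(z)=\sum_{j=0}^kje^{z_j}/\sum_{j=0}^ke^{z_j}$ is $k$-Lipschitz in the maximum norm. Replacing $t$ by $\hat t$ in \eqref{eq:softmax} therefore costs at most $k^2\eta$. Replacing each $z_j$ by $\max\{z_j-\max_lz_l,-B\}$ changes $H$ by at most $k^2e^{-B}$, and this replacement is a ReLU map. Choose $\eta$ and $B$ so that both errors are at most $\eps/3$. Finally, approximate $H$ within $\eps/3$ on the fixed cube $[-B,0]^{k+1}$ by a ReLU network.
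\end{proof}

A learner thus only has to find the $t_j$ to constant accuracy. Two of them are visible at the endpoints. We have $t_1=-\log\sum_ie^{-a_i}$ and $t_k=\log\sum_ie^{a_i}$. Moreover $|\log\sigma(s)-s|\le e^{-K}$ for $s\le-K$. Hence
\begin{equation}\label{eq:ends}
|t_1+\log f_a(0)|\le e^{-K},\qquad \big|t_k-3K-\log\big(k-f_a(3K)\big)\big|\le e^{-K}.
\end{equation}
The arguments of both logarithms lie in $[e^{-2K}/2,k]$.

\section{Proof of Theorem~\ref{thm:ic}}\label{app:ic}

The following lemma is the main step. It says that any linear combination of the responses is much more sensitive to one of the outer centres than to the middle centre. Its coefficients are arbitrary, and the sample points may be arbitrarily close to each other.

\begin{lemma}[Masking]\label{lem:mask}
Let $\ell\ge1$, and let $P(a)=\sum_{j=1}^nc_j\sigma(x_j-a)$ with $c_j\in\R$ and $|x_j|\ge6\ell$. Let $|b|\le3\ell$ and $\Delta=|P(b)-P(-b)|>0$. Then one of the intervals $I=[4\ell,5\ell]$ and $I=[-5\ell,-4\ell]$ has the following property. For $a$ uniform on $I$ and every $\tau\in\R$,
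\[
\mathbb P\big(|P(a)-\tau|\le\Delta\big)\le2^{11}e^{-\ell/n}.
\]
\end{lemma}

\begin{proof}
Write $P(a)=p(e^a)$, where $p(z)=\sum_jc_je^{x_j}/(z+e^{x_j})$. This function has a Laurent expansion $\sum_{q\in\mathbb Z}\gamma_qz^q$ on $e^{-6\ell}<|z|<e^{6\ell}$. Since
\[
\Delta\le\sum_{q\ne0}|\gamma_q|e^{3\ell|q|}\qquad\text{and}\qquad\sum_{q\ne0}2^{-|q|-1}=1,
\]
some $q\ne0$ satisfies $|\gamma_q|e^{3\ell|q|}\ge2^{-|q|-1}\Delta$. Take the positive interval $I$ if $q>0$, and the negative one otherwise.

Fix $\tau$ and a unit interval $[s-1,s]\subseteq I$, and put $r=e^s$. Cauchy's estimate gives
\begin{equation}\label{eq:large}
\max_{|z|=r}|p(z)-\tau|\ge|\gamma_q|r^q\ge\frac\Delta2\Big(\frac{e^\ell}2\Big)^{|q|}\ge\frac{\Delta e^\ell}4.
\end{equation}

Write $p-\tau=A/B$, where $B(z)=\prod_j(z+e^{x_j})$ and $\deg A\le n$. Consider the annulus $r/e\le|z|\le r$. There the factor $|z+e^{x_j}|$ lies between $1-1/e$ and $1+1/e$ times $e^{x_j}$ if $x_j>0$. It lies between the same multiples of $|z|$ if $x_j<0$. Each factor thus varies by a ratio of at most $e(e+1)/(e-1)<6$. Consequently,
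\begin{equation}\label{eq:den}
|B(z')|\le6^n|B(z)|\quad\text{for all $z,z'$ in the annulus.}
\end{equation}

Suppose that $\{a\in[s-1,s]:|P(a)-\tau|\le\Delta\}$ has measure $\mu>0$. Its image under the exponential is a compact subset of $[r/e,r]$ of measure at least $\mu r/e$. Taking quantiles, we find points $z_0<\dots<z_n$ in this image with $|z_i-z_j|\ge|i-j|\mu r/(en)$. For $|z|=r$, Lagrange interpolation and $n!\ge(n/e)^n$ yield
\[
|A(z)|\le\max_i|A(z_i)|\sum_{i=0}^n\frac{(2en/\mu)^n}{i!\,(n-i)!}\le\Big(\frac{4e^2}\mu\Big)^n\max_i|A(z_i)|.
\]
We have $|A(z_i)|\le\Delta|B(z_i)|$, so \eqref{eq:den} gives $|p(z)-\tau|\le\Delta(24e^2/\mu)^n$. Comparing with \eqref{eq:large},
\[
\mu\le96e^2e^{-\ell/n}\le2^{10}e^{-\ell/n}.
\]
The claim follows by covering $I$ with at most $2\ell$ unit subintervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
\emph{Proof of (i).}
A network of size $m$ depends on at most $m$ of its inputs. So there are $n$ sample points $x_1,\dots,x_n$ whose responses determine the prediction. Put $\ell=K/(12(n+1))$. The assumption $K\ge400mn^2$ gives
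\begin{equation}\label{eq:ell}
\ell/n\ge\frac K{24n^2}\ge m+13,\qquad \ell\ge\frac K{24n}\ge\frac{\sqrt K}2.
\end{equation}
Some open subinterval of $[K,2K]$ of length $12\ell$ contains none of these points. Translate the coordinate so that this interval is $(-6\ell,6\ell)$. The event
\[
a_1\in[-5\ell,-4\ell],\qquad 2\ell\le|a_2|\le3\ell,\qquad a_3\in[4\ell,5\ell],\qquad|x|\le\ell
\]
has probability $\frac43(\ell/K)^4\ge(24n)^{-4}$. Condition on it and on the values of $x$, $b=|a_2|$ and $a_4,\dots,a_k$. Then $a_1$, $a_3$ and the sign of $a_2$ remain independent and uniform.

Let $f^\pm$ be the tasks with $a_2=\pm b$, and let $y^\pm\in\R^n$ be their response vectors. Put $\theta=\frac32+\sum_{i\ge4}\sigma(x-a_i)$. Then
\begin{equation}\label{eq:sides}
f^-(x)\ge\theta+\tfrac12-2e^{-\ell},\qquad f^+(x)\le\theta-\tfrac12+2e^{-\ell}.
\end{equation}
The sample points and $x$ are now fixed. By Lemma~\ref{lem:patterns}, whether the prediction exceeds $\theta$ is determined by fewer than $2^{m+1}$ tests $\lambda(y)>0$. Here each $\lambda$ is affine and does not depend on $a_1$, $a_3$ or the sign of $a_2$.

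Consider one such $\lambda$, and let $P$ be the function of Lemma~\ref{lem:mask} formed from its linear coefficients. Then
\[
\lambda(y^\pm)=\text{const}+P(a_1)+P(\pm b)+P(a_3).
\]
If the test distinguishes $y^+$ from $y^-$, then $\Delta=|P(b)-P(-b)|>0$ and $|\lambda(y^+)|\le\Delta$. One of $a_1,a_3$ is uniform on the interval $I$ supplied by the lemma. Conditioning on the other shows that this event has probability at most $2^{11}e^{-\ell/n}$.

By \eqref{eq:ell}, the probability that any test distinguishes $y^+$ from $y^-$ is at most $2^{m+12}e^{-\ell/n}\le1/2$. If none does, both predictions lie on the same side of $\theta$. By \eqref{eq:sides}, one of the two signs of $a_2$ then gives an error of at least $\frac12-2e^{-\ell}$. Such an error therefore has conditional probability at least $1/4$, which proves (i).

\medskip\noindent\emph{Proof of (ii).}
Put $s_i=\sigma(-a_i)\in[e^{-2K}/2,e^{-K}]$ and $p_r=\sum_is_i^r$. For $w\ge0$,
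\[
g(w):=\frac{f_a(\log(1+w))}{1+w}=\sum_{i=1}^k\frac{s_i}{1+s_iw}.
\]
Thus $g^{(r)}(0)=(-1)^rr!\,p_{r+1}$, and $|g^{(r)}|\le k\,r!$ on $[0,\infty)$. Query the $k$ points
\begin{equation}\label{eq:points}
\log(1+jh),\qquad j=0,\dots,k-1.
\end{equation}
Forward differences of $g$ give $p_1,\dots,p_k$, up to an error $O(h)$, as fixed linear combinations of the responses.

Let $S_j$ be the $j$th elementary symmetric polynomial in the $s_i$. Newton's identities read
\begin{equation}\label{eq:newton}
S_0=1,\qquad jS_j=\sum_{r=1}^j(-1)^{r-1}S_{j-r}\,p_r.
\end{equation}
Since $-e^{-K}\le\log s_i+a_i\le0$, we also have
\begin{equation}\label{eq:S}
e^{-3kK}\le S_j\le1,\qquad |t_j-\log(S_{j-1}/S_j)|\le ke^{-K}.
\end{equation}
Take $h=e^{-4kK}$, and evaluate \eqref{eq:newton} using Lemma~\ref{lem:mult} with $\delta=h$. This costs $O(K)$ weights and gives each $S_j$ with relative error $O(e^{-kK})$. Taking logarithms gives the $t_j$ within $\eta$, and Lemma~\ref{lem:readout} completes the predictor.

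\medskip\noindent\emph{Proof of (iii).}
Query $0$ and, if $k=2$, also $3K$. By \eqref{eq:ends}, taking logarithms gives every $t_j$ within $\eta$. Apply Lemma~\ref{lem:readout}.

\medskip
Finally, $\frac12-2e^{-\sqrt K/2}>\eps$ for large $K$. For $k\ge3$, part (i) then shows that a learner with error at most $\eps$ has $400\,m\min\{N,m\}^2>K$. This gives the stated lower bound on $\mIC(N)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:agent}}\label{app:agent}

For part (ii) we use $\R_{\rm an}$, the real field expanded by restricted analytic functions. In particular, the exponential on $[-1,1]$ is definable in it. We need two standard facts \cite{vdD,vdDM}.
\begin{enumerate}
\item[(F1)] In a definable family of subsets of $\R$, the number of connected components is uniformly bounded.
\item[(F2)] A definable function on $(1,\infty)$ is either eventually zero or asymptotic to $\alpha R^q$ as $R\to\infty$, for some $\alpha\ne0$ and $q\in\mathbb Q$.
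\end{enumerate}

Fix $k$ and $N$. An \emph{$n$-step system} on a bounded open interval $I$ is a list of functions
\begin{equation}\label{eq:system}
y_j(a)=k\sigma\big(\xi_j+\delta_j(a)-a\big),\qquad j=1,\dots,n,
\end{equation}
where $\xi_j\in\R$, each $\delta_j$ is an affine function of $y_1,\dots,y_{j-1}$, and $|\delta_j|\le1$ on $I$. Call $G:I\to\R$ \emph{admissible} if it is an affine function of an $n$-step system with $n\le N$. Admissible functions are analytic.

With $z=e^a$ and $\omega_j=e^{\xi_j}$, equation \eqref{eq:system} becomes
\[
y_j=\frac{k\,\omega_je^{\delta_j}}{\omega_je^{\delta_j}+z}.
\]
Here the exponential is used only on $[-1,1]$. As functions of $z$, the admissible functions therefore form one definable family. Its parameters are the $\omega_j$, the affine coefficients and the endpoints of $\exp(I)$. The derivatives are definable too, since $d/da=z\,d/dz$. By (F1), there is $C_1=C_1(k,N)$ such that each of the sets
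\[
\{G>0\},\qquad\{G'>0\},\qquad\{G'>1\},\qquad\{G''>0\}
\]
has at most $C_1$ boundary points in $I$.

\begin{lemma}[Flatness]\label{lem:flat}
There is $C_2=C_2(k,N)\ge1$ with the following property. If $G$ is admissible on an interval of length $T\ge C_2$ and takes values in $[0,D]$, where $D>0$, then $|G'|\le De^{-T/C_2}$ on a subinterval of length $T/C_2$.
\end{lemma}

\begin{proof}
Call a compact interval $[\alpha,\beta]$ in the domain of $G$ \emph{regular} if neither $G'$ nor $G''$ takes both signs on it. Then $G$ and $|G'|$ are monotone there. Let $v$ be the value of $|G'|$ at the midpoint. We have $|G'|\ge v$ on one half of the interval and $|G'|\le v$ on the other.

For $R>1$, let $\psi(R)$ be the supremum of $v$ over all admissible $G$ and all regular intervals with $e^{\beta-\alpha}=R$ and $|G(\beta)-G(\alpha)|\le1$. The half on which $|G'|\ge v$ shows that $\psi(R)\le2/\log R$.

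In the variable $z$, the number $R$ is the ratio of the endpoints and the midpoint is their geometric mean. Hence $\psi$ is definable. Since it tends to zero, (F2) gives $q>0$ with $\psi(R)\le R^{-q}$ for all large $R$.

The given $G$ has a regular interval of length $T'=T/(2C_1+2)$. Applying the last bound to $G/D$ shows that $|G'|\le De^{-qT'}$ on half of that interval, once $T$ is large enough. A sufficiently large $C_2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agent}]
\emph{Proof of (i).}
The agent first queries $0$ and $3K$. By \eqref{eq:ends}, taking logarithms gives $\hat t_1,\hat t_3$ within $\eta'$ of $t_1,t_3$, where $\eta'\le1/4$ is a small constant. Its third query is $x=(\hat t_1+\hat t_3)/2$. Let $y=f_a(x)$ be the response. It remains to recover $t_2$.

The inequalities $E_1^2\ge3E_2$ and $E_2^2\ge3E_1E_3$, together with the formulas for $t_1$ and $t_3$, give
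\begin{equation}\label{eq:order}
t_2-t_1\ge\log3,\qquad t_3-t_2\ge\log3,\qquad K-\log3\le t_1<t_3\le2K+\log3.
\end{equation}
In particular, $x\in\mathcal X$ and $|x-t_2|\le K$. Put
\[
\alpha=e^{t_1-x},\qquad v=e^{x-t_2},\qquad\beta=e^{x-t_3}.
\]
The weights $(w_0,\dots,w_3)$ in \eqref{eq:softmax} are proportional to $(\alpha,1,v,\beta v)$. The choice of $x$ gives $1/2\le\alpha/\beta\le2$, while \eqref{eq:order} gives $\alpha v\le1/3$ and $\beta\le v/3$. Hence $\alpha\le2v/3$ and $\beta v\le2/3$.

Let $Z=\alpha+1+v+\beta v$, so that $Z\le\frac53(1+v)$. Then
\[
y-1=\frac{v+2\beta v-\alpha}Z\ge\frac v{5(1+v)},\qquad 2-y=\frac{1+2\alpha-\beta v}Z\ge\frac1{5(1+v)}.
\]
Thus $y$, $y-1$, $2-y$ and $3-y$ all lie in $[e^{-K}/10,2]$, and we may take their logarithms.

The identity $\sum_j(j-y)w_j=0$ rearranges to
\[
v=\frac{(y-1)+\alpha y}{(2-y)+\beta(3-y)}.
\]
All four summands are positive, so there is no cancellation. Writing $M(p,q)=\log(e^p+e^q)$, we obtain
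\begin{equation}\label{eq:t2}
t_2=x-M\big(\log(y-1),\;t_1-x+\log y\big)+M\big(\log(2-y),\;x-t_3+\log(3-y)\big).
\end{equation}
The function $M$ is $1$-Lipschitz in the maximum norm. Since $M(p,q)=\max\{p,q\}+\log(1+e^{-|p-q|})$, a ReLU network of constant size approximates it within $\eta'$ on all of $\R^2$.

Evaluating \eqref{eq:t2} with these approximations gives $t_2$ within $O(\eta')$. For small $\eta'$, Lemma~\ref{lem:readout} completes the predictor. The third query map and the predictor both have size $O(\log K)$.

\medskip\noindent\emph{Proof of (ii).}
Restrict to the tasks $k\sigma(\cdot-a)$ with a scalar $a\in[K,2K]$. Suppose that an agent of size $m$ has error at most $\eps$. Put $\Gamma=(C_1+1)C_22^m$, and assume for contradiction that $\Gamma^{N+1}\le\sqrt K$.

We claim that for each $n\le N$ there is an open interval $I_n\subseteq[K,2K]$ of length at least $K\Gamma^{-n}$ on which the first $n$ responses form an $n$-step system, with queries $x_j=\xi_j+\delta_j$. For $n=0$, take $I_0=(K,2K)$.

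Suppose the claim holds for some $n<N$. On $I_n$, every affine function of the context is admissible. Apply Lemma~\ref{lem:patterns} to the next query map. All of its tests have constant truth values on some open subinterval $J$ with
\[
|J|\ge\frac{|I_n|}{(C_1+1)2^m}\ge C_2K\Gamma^{-n-1}\ge C_2\sqrt K.
\]
On $J$, the query $x_{n+1}(a)$ is admissible and takes values in $[0,3K]$. By Lemma~\ref{lem:flat}, there is an open subinterval $I_{n+1}$ of length $|J|/C_2$ on which
\[
|x_{n+1}'|\le3Ke^{-\sqrt K}\le1/K.
\]
The query varies by at most $1$ there, so it has the form $\xi_{n+1}+\delta_{n+1}$ with $|\delta_{n+1}|\le1$. This proves the claim.

Now let $a\in I_N$. The prediction is below $k/2$ at $0$ and above $k/2$ at $3K$. Let $X(a)$ be the first point at which it equals $k/2$. The error bound implies
\[
|X(a)-a|\le B:=\log\frac{1+2\eps}{1-2\eps}.
\]
Just to the left of $X(a)$, the predictor agrees with one of its at most $2^m$ affine formulas, and this formula has positive slope in $x$. Solving for the value $k/2$ expresses $X(a)$ as an affine function of the context. So there are at most $2^m$ admissible functions $G$ whose sets $\{a:|G(a)-a|\le B\}$ cover $I_N$.

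Each function $G(a)-a$ has at most $C_1+1$ monotone pieces. Each covering set is therefore a union of at most $C_1+1$ intervals. Hence some $G$ satisfies $|G(a)-a|\le B$ on an interval of length at least $C_2\sqrt K$. There $0\le G\le3K$.

By Lemma~\ref{lem:flat}, this $G$ varies by at most $1$ on a subinterval of length at least $\sqrt K$. The bound $|G(a)-a|\le B$ forces it to vary by at least $\sqrt K-2B$, a contradiction for large $K$. Thus $\Gamma^{N+1}>\sqrt K$, which is the asserted bound on $m$.

\medskip\noindent\emph{Proof of (iii).}
Choose an integer $L$ such that $\gamma=k/L$ satisfies $(k+3)\gamma\le\eps$. Every task $f$ is increasing and $k$-Lipschitz. For large $K$, each set
\[
J_l=\{x\in\mathcal X:|f(x)-l\gamma|\le\gamma\},\qquad l=1,\dots,L-1,
\]
is a non-empty interval. For each $l$, the agent starts at $x_1=3K/2$ and iterates
\[
x_{j+1}=x_j-d_j\,\chi\Big(\frac{f(x_j)-l\gamma}\gamma\Big),\qquad d_j=3K\,2^{-j-1},
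\]
where $\chi$ clips to $[-1,1]$. These query maps have constant size, and the queries stay in $\mathcal X$.

If $x_j\notin J_l$, the agent moves by exactly $d_j$ in the direction of $J_l$. Otherwise it moves by at most $d_j$. By induction, $\operatorname{dist}(x_j,J_l)\le2d_j$. After $O(\log K)$ steps, it has therefore queried a point $\xi_l$ with $|f(\xi_l)-l\gamma|\le2\gamma$.

The predictor is $\sum_{l=1}^{L-1}\min\{\gamma,(x-\xi_l)_+\}$, which has constant size. Its $l$th term vanishes if $l\gamma>f(x)+2\gamma$, and equals $\gamma$ if $l\gamma<f(x)-(k+2)\gamma$. The error is therefore at most $(k+3)\gamma\le\eps$.

\medskip
The concluding relations follow from part (i), Proposition~\ref{prop:id} and Theorem~\ref{thm:ic}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tiny}}\label{app:tiny}

\begin{proof}[Proof of Theorem~\ref{thm:tiny}]
We keep the notation $s_i$, $p_r$, $S_j$ from the proof of Theorem~\ref{thm:ic}(ii). Put
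\[
\kappa=f_a''(0)=\sum_is_i(1-s_i)(1-2s_i)\in[e^{-3K},1],
\]
and define the scaled product $u\star v=\kappa uv$.

We first describe an exact computation from $p_1,\dots,p_k$ that uses only $\star$ and fixed linear combinations. Repeated multiplication by $1$ gives $\tilde p_r=\kappa^{r-1}p_r$ for all $r\le k$, using $k(k-1)/2$ products. By \eqref{eq:newton}, the numbers $\tilde S_j=\kappa^jS_j$ satisfy
\[
\tilde S_0=1,\qquad j\tilde S_j=\sum_{r=1}^j(-1)^{r-1}\,\tilde S_{j-r}\star\tilde p_r .
\]
This takes $k(k+1)/2$ further products, and one more gives $\kappa=1\star1$. There are $k^2+1$ products in total. Every operand lies in $(0,1]$ and is bounded away from zero in terms of $k$ and $K$.

The agent performs this computation approximately. Its first $k$ queries are the points \eqref{eq:points}, which include $0$. They give each $p_r$ within $O(h)$ as a linear combination of responses. Since $|f_a'''|\le k$, for $u,v\in[0,2]$ we have
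\begin{align*}
\Big|\frac{f_a(hu+hv)-f_a(hu)-f_a(hv)+f_a(0)}{h^2}-u\star v\Big|
&=\Big|\int_0^u\!\!\int_0^v\big(f_a''(h\xi+h\zeta)-f_a''(0)\big)\,d\zeta\,d\xi\Big|\\
&\le16kh .
\end{align*}
For each product, the agent queries $hu$, $hv$ and $hu+hv$, where $u$ and $v$ are its current approximations of the operands. It uses the displayed quotient as the result. The total number of queries is $k+3(k^2+1)$.

By induction over the products, every computed number is a fixed affine function of earlier responses and differs from its exact value by $O(h)$, uniformly in $a$. For sufficiently small $h$, the approximate operands stay in $[0,2]$, as the induction requires. The query points are then affine in earlier responses and lie in $[0,\max\{4,k\}h]$. Decreasing $h$ gives (i) and (ii).

By \eqref{eq:S}, we have $e^{-6kK}\le\tilde S_j\le1$ and
\[
\big|t_j-(\log\tilde S_{j-1}-\log\tilde S_j+\log\kappa)\big|\le ke^{-K}.
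\]
For small $h$, the computed values of $\kappa$ and the $\tilde S_j$ have arbitrarily small relative error. The predictor forms these values from the responses, takes their logarithms, and applies Lemma~\ref{lem:readout}. Its size is $O(\log K)$. The choice of $h$ changes the values of the weights but not the bound on their number, which proves (iii).

The concluding assertion follows by combining this construction with Theorem~\ref{thm:ic} and Theorem~\ref{thm:agent}(ii).
\end{proof}

\end{document}
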